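\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\osc}{\operatorname{osc}}

\title{Compressed sensing and optimal denoising of monotone arrays:\\ a hook formula in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study arrays on a $d$-dimensional grid that are monotone in each coordinate. For every nonconstant such array we determine, up to factors that depend only on $d$, how many Gaussian measurements are needed to recover it by minimizing the range over monotone arrays. The answer is a sum, over the grid, of an explicit function of the distances to the nearest change points along the axes. The same sum gives the noise sensitivity of isotonic regression. In particular, the cone of monotone $n\times n$ matrices has statistical dimension of order $(\log n)^{7/2}$, and for $d\geq3$ the order is $n^{d-2}$ with no logarithm. We also find the worst case mean squared error of isotonic regression for $[0,1]$-valued arrays on a cubic grid of $N$ points, in unit Gaussian noise. It is of order $N^{-1/2}(\log N)^{3/4}$ for $d=2$ and $N^{-1/d}$ for $d\geq3$, while the minimax rate is $N^{-1/d}$ for all $d\geq2$. Least squares therefore attains the minimax rate for $d\geq3$ and misses it in the plane.
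\end{abstract}

\section{Introduction}

Let $\Lambda=[n_1]\times\dots\times[n_d]$, where $[n]=\{1,\dots,n\}$, be a grid of $N$ points. We order it coordinatewise and call its least and greatest points $v_{\min}$ and $v_{\max}$. An array $x\in\R^\Lambda$ is monotone if $x(u)\leq x(v)$ whenever $u\leq v$. The monotone arrays form a cone $\M$. For an unknown $x_0\in\M$ we study the programs
\begin{align}
 &\min_x\ f(x)\quad\text{subject to } Ax=Ax_0, \tag{CS}\label{CS}\\
 &\min_x\ \tfrac12\|y-x\|^2+\lambda f(x). \tag{DN}\label{DN}
\end{align}
Here $A\in\R^{m\times N}$ has independent standard normal entries, $y=x_0+\sigma g$ with $g$ a standard normal vector, and
\[
 f(x)=x(v_{\max})-x(v_{\min})\ \text{ on }\M,\qquad f(x)=\infty\ \text{ otherwise}.
\]
The constraint $x\in\M$ is kept when $\lambda=0$, so that \eqref{DN} is then isotonic regression.

For $d=1$, \citet{Pne17} located the phase transition of \eqref{CS} at a sum of harmonic numbers, one for each constant segment of $x_0$, with the two end segments counted as one. A harmonic number is the sum, over the points of a segment, of the reciprocal distance to its end. We extend the formula, read in this way, to all dimensions, where the level sets can have arbitrary staircase boundaries.

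For $v\in\Lambda$, let the \emph{forward arm} $a_j(v)$ be the number of integers $t\geq0$ for which $v+te_j$ lies in the same level set of $x_0$ as $v$. Define the \emph{backward arm} $b_j(v)$ likewise with $v-te_j$. For $L\in[1,\infty)^d$ let $L_{(1)}\geq L_{(2)}\geq\cdots$ be its sorted entries, with $L_{(j)}=1$ for $j>d$. Put $\ell(t)=1+\frac12\log t$ and
\begin{equation}\label{hook}
 \psi(L)=\frac{\ell\big(L_{(2)}/L_{(3)}\big)^{3/2}}{L_{(1)}L_{(2)}},\qquad
 \cH(x_0)=\frac12\sum_{v\in\Lambda}\big[\psi(a(v))+\psi(b(v))\big].
\end{equation}
We call $\cH$ the hook sum, since for $d=2$ the forward arms form the hook of a cell in a skew Young diagram. For $d=1$ it is exactly the sum of the harmonic numbers of the segment lengths.

We prove that for every nonconstant $x_0\in\M$ both the phase transition of \eqref{CS} and the optimally tuned risk of \eqref{DN} are of order $\cH(x_0)$ (Theorems \ref{thm:CS} and \ref{thm:DN}). Both statements follow from a formula for the statistical dimension of the monotone cone on an arbitrary level set (Theorem \ref{thm:main}). The same tools give the worst case rate of isotonic regression, and the minimax rate, for bounded arrays on cubic grids with $d\geq2$ (Theorem \ref{thm:rates}). Throughout, $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $d$. We do not determine these constants.

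\section{Basic tools}

\begin{definition}[Statistical dimension and descent cone]
For a closed convex cone $\cC$ with projection $\Pi_\cC$, the statistical dimension (SD) is
\begin{equation}\label{sd}
 \delta(\cC)=\E\|\Pi_\cC g\|^2=\E\max_{x\in\cC}\big(2\langle g,x\rangle-\|x\|^2\big).
\end{equation}
The descent cone $\cD(f,x_0)$ consists of the $z$ with $f(x_0+\tau z)\leq f(x_0)$ for some $\tau>0$.
\end{definition}
\noindent The SD increases with the cone and is additive over products. We say that \eqref{CS} succeeds if $x_0$ is its unique solution, that is, if $\ker A\cap\cD(f,x_0)=\{0\}$.

\begin{theorem}[{\citealp[Theorem 7.1]{ALMT14}}]\label{thm:ALMT}
Let $\delta=\delta(\cD(f,x_0))$, $t>0$ and $p=4\exp\big(-t^2/(8(\delta+t))\big)$. Then \eqref{CS} succeeds with probability at least $1-p$ if $m\geq\delta+t$, and with probability at most $p$ if $m\leq\delta-t$.
\end{theorem}

\begin{fact}[Gaussian concentration; see \citealp{BLM13}]\label{fact:conc}
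If $Y$ is the supremum of a family of centered linear functionals of a Gaussian vector, each of variance at most $s^2$, then $\operatorname{Var}Y\leq s^2$ and $\E e^{t(Y-\E Y)}\leq e^{t^2s^2/2}$ for all real $t$. Hence any $J$ such variables satisfy $\E\max_i(Y_i-\E Y_i)\leq s\sqrt{2\log J}$.
\end{fact}

\begin{fact}[Maximal inequality; \citealp{HL30}]\label{fact:HL}
For $x\geq0$ on $\Z^d$ let $\mathcal{A}_jx(v)=\sup_{r\geq1}r^{-1}\sum_{t=0}^{r-1}x(v+te_j)$. Then $\|\mathcal{A}_jx\|\leq2\|x\|$.
\end{fact}

A set $P\subset\Z^d$ is \emph{order convex} if $u\leq v\leq w$ and $u,w\in P$ imply $v\in P$. Level sets of monotone arrays are order convex. For a finite order convex $P$ we define $a(v)$, $b(v)$ and $\cH(P)$ as above, with $P$ in the role of the level set. We write $\M(P)$ for the cone of monotone functions on $P$, and $\M_+(P)$, $\M_-(P)$ for its nonnegative and nonpositive parts. Order convexity implies that $P$ meets every line parallel to an axis in an interval, and that
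\begin{equation}\label{arms}
 a(w)\leq a(v)\quad\text{and}\quad b(w)\geq b(v)\qquad\text{whenever } v\leq w \text{ in } P.
\end{equation}
Since $\ell(t)^{3/2}/t$ decreases on $[1,\infty)$, the function $\psi$ is nonincreasing in each coordinate and at most $1$. It changes by a bounded factor when the coordinates do.

A subset $U$ of an ordered set is an \emph{upper set} if $u\in U$ and $v\geq u$ imply $v\in U$. Let $(g_v)_{v\in\Z^d}$ be independent standard normal variables. For a finite $E\subset\Z^d$ put
\[
 g(E)=\sum_{v\in E}g_v,\qquad X(E)=\max\{g(U):U\text{ an upper set of }E\}\geq0,\qquad W(E)=\E X(E).
\]
We call $W(E)$ the width of $E$. If $x\in\M_+(P)$, then the sets $U_s=\{x>s\}$ are upper sets of $P$, and
\begin{equation}\label{layer}
 2\langle g,x\rangle-\lambda\|x\|^2=2\int_0^{\max x}\big(g(U_s)-\lambda s|U_s|\big)\,ds .
\end{equation}

\begin{lemma}\label{lem:width}
\textup{(a)} If $E\subset E'$, then $\E X(E)^p\leq\E X(E')^p$ for $p\geq1$.
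\textup{(b)} $W(E)\gtrsim|E|^{1/2}$, and $\E X(E)^p\lesssim W(E)^p$ for $1\leq p\leq3$.
\textup{(c)} For disjoint sets, $X(\bigcup E_i)\leq\sum X(E_i)$, with equality if points of different $E_i$ are never comparable.
\end{lemma}
\begin{proof}
Extend the optimal upper set of $E$ to the upper set of $E'$ that it generates. This adds only points outside $E$, so $X(E)\leq\E[X(E')\mid (g_v)_{v\in E}]$, and (a) follows from Jensen's inequality. For (b) use $X(E)\geq\max(g(E),0)$ and Fact \ref{fact:conc}. For (c), an upper set of the union meets each $E_i$ in an upper set, and in the incomparable case these can be chosen freely.
\end{proof}

\section{Phase transitions for the recovery of monotone arrays}

The main result is the following formula.

\begin{theorem}[Hook formula]\label{thm:main}
For every finite order convex set $P\subset\Z^d$,
\[
 \delta(\M_+(P))\asymp\sum_{v\in P}\psi(a(v)),\qquad \delta(\M_-(P))\asymp\sum_{v\in P}\psi(b(v)),\qquad \delta(\M(P))\asymp\cH(P).
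\]
\end{theorem}
\noindent The second estimate is the first one for the reversed order. Splitting $x$ in \eqref{sd} into its positive and negative parts shows that $\delta(\M(P))$ lies between the maximum and the sum of $\delta(\M_\pm(P))$. So only the first estimate needs a proof. In that proof we assume $d\geq3$, since appending coordinates equal to $1$ changes neither side.

\subsection{The width of a box}

The function $\psi$ enters through the width of a box, and we begin with a square. The order of its width is the Gaussian form of the bounds for up-right matching of \citet{Shor86}, \citet{RT88} and \citet{LS89}. We include a proof, which follows their ideas and those in \citet{Tal14}.

\begin{lemma}\label{lem:square}
$W([n]^2)\asymp n\,\ell(n)^{3/4}$.
\end{lemma}
\begin{proof}
Let $\xi$ be white noise on $\R^2$. Identify $[n]^2$ with the cells of side $1/n$ in the unit square, and take $g_v=n\,\xi(\text{cell }v)$.

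\emph{Upper bound.} By Lemma \ref{lem:width}(a) we may assume $2n=2^K$. Use the coordinates $s=(x_1-x_2+1)/2$ and $w=(x_1+x_2-1)/2$. An upper set $U$ is then the part of the square above a graph $w=\varphi(s)$, where $\varphi(0)=\varphi(1)=0$ and $\varphi$ has slope $\pm1$ on each of $2^K$ equal intervals. For any continuous $\varphi$ on $[0,1]$ put
\[
 Z(\varphi)=\xi(\{\varphi(s)<w<0\})-\xi(\{0<w<\varphi(s)\}).
\]
Then $\E(Z(\varphi)-Z(\tilde\varphi))^2=2\|\varphi-\tilde\varphi\|_{L^1}$, and $g(U)$ equals $nZ(\varphi)$ plus a centered variable that does not depend on $U$.

Let $q=\lceil\sqrt K\rceil$. Let $I_k\varphi$ be the linear interpolant of $\varphi$ at the nodes $i2^{-k}$, and let $\varphi_k$ be obtained from it by rounding the nodal values down to multiples of $2^{-k}/q$. Thus $\varphi_0=0$ and $\varphi_K=\varphi$. The values of $\varphi_k-\varphi_{k-1}$ at the interior nodes are $z_{k,i}2^{-k}/q$ with integers $z_{k,i}$. With $\Delta_k=I_k\varphi-I_{k-1}\varphi$ we have $|z_{k,i}|\leq2+q2^k|\Delta_k(i2^{-k})|$, and therefore
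\[
 \mu_k:=2^{-k}\sum_i|z_{k,i}|\leq2+q\|\Delta_k'\|_{L^2}.
\]
The derivatives $\Delta_k'$ are orthogonal and sum to $\varphi'$, which has norm $1$. Hence $\sum_{k=1}^K\mu_k\leq2K+q\sqrt K\leq4K$.

Fix $k$. The increment $Y_z=Z(\varphi_k)-Z(\varphi_{k-1})$ is determined by the string $z=(z_{l,i})_{l\leq k}$ and has variance $\sigma_z^2\leq2\mu_k2^{-k}/q$. The weights $p_z=\sum_{l\leq k}\sum_i(1+|z_{l,i}|)$ satisfy $\sum_ze^{-p_z}\leq1$, because $\sum_{j\in\Z}e^{-1-|j|}<1$. For $\beta>0$, Jensen's inequality gives
\[
 \E\max_z\Big(Y_z-\frac{\beta\sigma_z^2}{2}-\frac{p_z}{\beta}\Big)\leq\frac1\beta\log\sum_ze^{-p_z}\leq0.
\]
For $\beta=2^k\sqrt q$ the subtracted terms total at most $q^{-1/2}\big(\mu_k+\sum_{l\leq k}2^{l-k}(1+\mu_l)\big)$. Summing over $k$ gives $\E\max_\varphi Z(\varphi)\leq14Kq^{-1/2}\leq14K^{3/4}$.

\emph{Lower bound.} Fix $K\geq1$ and $t=(2K)^{-1/2}$. For a rectangle $R$ with sides parallel to the axes we define families $\Gamma_k(R)$ of decreasing paths from its top left to its bottom right corner. The only path in $\Gamma_0(R)$ is the straight chord. To form a path of $\Gamma_{k+1}(R)$, choose a sign, move the midpoint of the chord by $\pm\frac t2(\text{width},\text{height})$, and cut each of the two resulting segments into $16$ equal pieces. Each piece is the chord of a rectangle $R'$ of area $(1-t^2)|R|/32^2$. Replace it by any path of $\Gamma_k(R')$.

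The triangle created by moving the midpoint has area $t|R|/2$. By induction, the area between any path and the chord is at most $t|R|$. Let $Z(\gamma)$ be the noise in $R$ above $\gamma$ minus the noise in $R$ above the chord. By scaling, $\E\max_{\gamma\in\Gamma_k(R)}Z(\gamma)=\nu_k|R|^{1/2}$ with $\nu_k\geq0$ independent of $R$.

For the unit square, the maximum over $\Gamma_{k+1}$ equals $\max_\pm(S_\pm+Y_\pm)$. Here $S_+$ and $S_-$ come from the two triangles and are independent $\mathcal N(0,t/2)$ variables, and $Y_\pm$ is the sum of the maxima in the $32$ smaller rectangles. We have $\E Y_\pm=\nu_k\sqrt{1-t^2}$, and $\operatorname{Var}Y_\pm\leq t/32$ by Fact \ref{fact:conc}. Thus $\E\max_\pm|Y_\pm-\E Y_\pm|\leq\sqrt t/4$, and
\[
 \nu_{k+1}\geq\nu_k\sqrt{1-t^2}+\sqrt{t/(2\pi)}-\sqrt t/4\geq(1-t^2)\nu_k+\sqrt t/8 .
\]
Since $(1-t^2)^K\geq1/2$, we obtain $\nu_K\geq K\sqrt t/16\gtrsim K^{3/4}$.

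For $n\geq32$ take $K=\lfloor\log_{32}n\rfloor$, so that $|\Gamma_K|\leq2^n$. The cells lying entirely above a path form an upper set. The rest of the region above the path has area at most $2/n$, and the expected maximum of its noise over all paths is at most $2$ by Fact \ref{fact:conc}. So $W([n]^2)\geq n(\nu_K-2)$. Lemma \ref{lem:width}(b) covers bounded $n$.
\end{proof}

\begin{proposition}\label{prop:box}
A box $R\subset\Z^d$ with sides $L_1\geq\dots\geq L_d$ satisfies
\[
 W(R)\asymp|R|\,\psi(L)^{1/2}=L_3\cdots L_d\,\sqrt{L_1L_2}\;\ell(L_2/L_3)^{3/4}.
\]
\end{proposition}
\begin{proof}
\emph{Upper bound.} We may assume that the sides are powers of two and, after slicing $R$ and using Lemma \ref{lem:width}(c), that $d=3$. Suppose that a box $R'\subset\Z^p$, $p\in\{2,3\}$, is cut into a grid $[r]^p$ of translates of a box $B$. We claim that
\begin{equation}\label{coarse}
 W(R')\leq|B|^{1/2}\,W([r]^p)+Cr^{p-1}W(B)
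\end{equation}
with an absolute constant $C$. Let $U$ be an upper set. The blocks contained in $U$ form an upper set of $[r]^p$ and account for the first term. The blocks meeting $U$ also form an upper set. Call a block split if it meets $U$ and is not contained in it. If block $z$ meets $U$, then block $z+(1,\dots,1)$, when it exists, is contained in $U$. So each diagonal has at most one split block, and there are at most $pr^{p-1}$ in all. The grid $[r]^p$ has at most $\binom{2r}{r}^{r^{p-2}}\leq4^{r^{p-1}}$ upper sets, so there are at most $16^{r^{p-1}}$ possible collections of split blocks. For a fixed collection, the sum of the $X$ of its blocks has mean at most $pr^{p-1}W(B)$. By Fact \ref{fact:conc}, maximizing over collections adds $O(r^{p-1}|B|^{1/2})$. Lemma \ref{lem:width}(b) now gives \eqref{coarse}.

A segment of length $L$ has width $O(\sqrt L)$ by Doob's inequality. For an $L_1\times L_2$ rectangle, \eqref{coarse} with $r=L_2$ and Lemma \ref{lem:square} give the bound $O(\sqrt{L_1L_2}\,\ell(L_2)^{3/4})$. For cubes, \eqref{coarse} gives $W([2r]^3)\leq2^{3/2}W([r]^3)+O(r^2)$, so $W([r]^3)\lesssim r^2$. Finally apply \eqref{coarse} to $R$ with $r=L_3$ and blocks of shape $(L_1/L_3)\times(L_2/L_3)\times1$.

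\emph{Lower bound.} An $L_1\times L_2$ rectangle contains a grid $[L_2]^2$ of segments of length $\lfloor L_1/L_2\rfloor$. By Lemma \ref{lem:square} its width is $\gtrsim\sqrt{L_1L_2}\,\ell(L_2)^{3/4}$. The box $R$ contains a grid $[L_3]^2\times[L_3]\times\dots\times[L_d]$ of rectangles of shape $\lfloor L_1/L_3\rfloor\times\lfloor L_2/L_3\rfloor$. The sum of the coordinates takes at most $dL_3$ values on this grid, so at least $L_3\cdot(L_3\cdots L_d)/d$ rectangles share one value. Points in two such rectangles are incomparable. Each rectangle has width $\gtrsim L_3^{-1}\sqrt{L_1L_2}\,\ell(L_2/L_3)^{3/4}$, and Lemma \ref{lem:width}(a),(c) completes the proof.
\end{proof}

\subsection{Computation of the statistical dimension}

By order convexity, the set $F(v)=\{w\in P:w\geq v\}$ lies in the box $Q(v)$ with least point $v$ and sides $a(v)$. It may fill only a small part of that box. Call $v$ \emph{thick} if $v+\lfloor a(v)/(16d^2)\rfloor\in P$, with the floor taken coordinatewise.

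\begin{lemma}\label{lem:thick}
At least half of the points of any finite order convex set $P$ are thick.
\end{lemma}
\begin{proof}
For $v\in P$ let $\Phi_jv=v+\lfloor b_j(v)/(4d)\rfloor e_j$. Consider a line of $P$ in direction $j$ with $r$ points. On it $\Phi_j$ is injective and sends at most $r/(4d)$ points out of $P$. Hence, for all but $|P|/4$ points $v$, the successive images $\Phi_1v,\ \Phi_2\Phi_1v,\dots,\Phi_d\cdots\Phi_1v$ stay in $P$. The same line has at most $r/(4d)$ points with $a_j>4d\,b_j$, since $a_j+b_j=r+1$. So all but $|P|/4$ points satisfy $a(v)\leq4d\,b(v)$.

Let $v$ have both properties. By \eqref{arms}, its $j$-th step has length at least $\lfloor b_j(v)/(4d)\rfloor\geq\lfloor a_j(v)/(16d^2)\rfloor$. Thus $v+\lfloor a(v)/(16d^2)\rfloor$ lies between $v$ and $\Phi_d\cdots\Phi_1v$, and belongs to $P$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
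Let $x$ be the projection of $g$ onto $\M_+(P)$, extended by zero to $\Z^d$. The residual $g-x$ lies in the polar cone, so $g(U)\leq\sum_{u\in U}x(u)$ for every upper set $U$ of $P$. Upper sets of $F(v)$ are upper sets of $P$, and hence
\[
 \frac{X(F(v))}{|Q(v)|}\leq\frac1{|Q(v)|}\sum_{u\in Q(v)}x(u)\leq\mathcal A_1\cdots\mathcal A_d\,x(v).
\]
Square, sum over $v$, and apply Fact \ref{fact:HL} and Jensen's inequality:
\[
 \sum_{v\in P}\frac{W(F(v))^2}{|Q(v)|^2}\leq4^d\,\delta(\M_+(P)).
\]
If $v$ is thick, then $F(v)$ contains a box whose sides lie between $a_j(v)/(16d^2)$ and $a_j(v)$. By Proposition \ref{prop:box} the corresponding term is $\gtrsim\psi(a(v))$.

It remains to see that the thick points carry half of $\sum_v\psi(a(v))$. By \eqref{arms}, the set $P_s=\{v\in P:\psi(a(v))>s\}$ is an upper set of $P$. It is therefore order convex, and its points have the same forward arms, and are thick or not, as in $P$. By Lemma \ref{lem:thick}, at least half of $P_s$ is thick. Integrate over $s>0$.
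\end{proof}

For the upper bound we cut $P$ into pieces in such a way that an upper set must pay a fixed volume for each piece that it touches.

\begin{lemma}\label{lem:shadow}
Let $P$ be partitioned into pieces $E_i$, each with a nonempty \emph{shadow} $S_i\subset P$ such that $v\leq u$ for all $v\in E_i$ and $u\in S_i$. Suppose that no point lies in more than $\kappa$ shadows. Then every upper set $U$ of $P$ satisfies, for all $s\geq0$,
\begin{equation}\label{shadow}
 g(U)-s|U|\leq\sum_i\big(X(E_i)-s|S_i|/\kappa\big)_+ ,
\end{equation}
and $\delta(\M_+(P))\leq\kappa\sum_i\E X(E_i)^2/|S_i|$.
\end{lemma}
\begin{proof}
If $U$ meets $E_i$, then it contains $S_i$. So $\kappa|U|\geq\sum|S_i|$ and $g(U)\leq\sum X(E_i)$, where both sums run over the pieces that $U$ meets. This gives \eqref{shadow}. Insert it in \eqref{layer} with $\lambda=1$, integrate over $s$, and use \eqref{sd}.
\end{proof}

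\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
For each direction $j$ and each power of two $L\geq1$, choose a residue class $G_{j,L}$ modulo $L$. The choices are uniform, mutually independent, and independent of $g$.

\emph{The pieces.} A \emph{step} from $u\in P$ in direction $j$ is defined as follows. Let $L$ be the largest power of two with $3L-2\leq a_j(u)$, so that $a_j(u)<6L$. Let $c$ be the least element of $G_{j,L}$ with $c\geq u_j$. Replace $u_j$ by $c^*=c+2L-2$. The new point is in $P$, because $u_j\leq c^*\leq u_j+3L-3$.

Starting from $v^0=v$, make three steps, to $v^1$, $v^2$ and $v^3$. Take each step along the longest forward arm of the current point among the directions not yet used, breaking ties by index. Let $j_i,L_i,c_i$ be the data of step $i$. By \eqref{arms}, $L_1\geq L_2\geq L_3$. A piece $E$ consists of all $v$ with the same \emph{label} $(j_1,j_2,j_3,L_1,L_2,L_3,v^3)$.

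To simplify the notation for a given piece, suppose $j_i=i$, and omit the remaining coordinates, which are constant on $E$. Then
\[
 E\subset R:=\prod_{i=1}^3(c_i-L_i,\,c_i],\qquad\text{and we take}\qquad S:=\prod_{i=1}^3[c_i,\,c_i+L_i).
\]
For $v\in E$ and $u\in S$ we have $v\leq u\leq v^3$. So $S\subset P$, and $S$ is a shadow of $E$.

\emph{Overlap of the shadows.} Let $u\in S$ and $v\in E$. Let $u^i$ be $u$ with its first $i$ coordinates replaced by $c_1^*,\dots,c_i^*$. Then $v^{i-1}\leq u^{i-1}$ and $u^{i-1}+(L_i-1)e_i\leq v^3$. By order convexity and \eqref{arms},
\begin{equation}\label{pin}
 L_i\leq a_i(u^{i-1})\leq a_i(v^{i-1})<6L_i,\qquad i=1,2,3.
\end{equation}
Given $u$ and the three directions, \eqref{pin} leaves at most three values for $L_1$. Each of them determines $c_1$, the only element of $G_{1,L_1}$ in $(u_1-L_1,u_1]$, and hence determines $u^1$. Repeating this for $i=2,3$ shows that $u$ lies in at most $27d^3$ shadows.

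\emph{The total cost.} By Lemma \ref{lem:width} and Proposition \ref{prop:box}, for every choice of the residue classes,
\[
 \E X(E)^2/|S|\lesssim|R|\,\psi(L_1,L_2,L_3)=L_3\,\ell(L_2/L_3)^{3/2}.
\]
We pay for this by charging $\ell(L_2/L_3)^{3/2}$ to each of the $L_3$ points $w=(c_1^*,c_2^*,t)$ with $c_3\leq t<c_3+L_3$. These are the points $u^2$ above, so they lie in $P$ and satisfy $w\geq v^2\geq v^1\geq v^0$. Because each step follows a longest available arm, all forward arms of $w$ are shorter than $6L_1$, all but one are shorter than $6L_2$, and all but two are shorter than $6L_3$. In terms of the sorted arms of $w$,
\[
 a_{(i)}(w)<6L_i,\qquad i=1,2,3.
\]

Now fix $w\in P$ and the three directions. By \eqref{pin} with $i=3$, at most three values of $L_3$ can occur in a label that charges $w$. For given $L_1,L_2,L_3$ at most one label charges $w$. It can do so only if $w_{j_i}-2L_i+2\in G_{j_i,L_i}$ for $i=1,2$, an event of probability $1/(L_1L_2)$. The expected charge to $w$ is therefore at most a constant times
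\[
 \sum_{L_1>a_{(1)}(w)/6}\ \sum_{L_2>a_{(2)}(w)/6}\frac{\ell\big(6L_2/a_{(3)}(w)\big)^{3/2}}{L_1L_2}\lesssim\psi(a(w)),
\]
where the sums run over powers of two. Apply Lemma \ref{lem:shadow} and average over the residue classes.
\end{proof}

\subsection{The phase transition}

Let $P_1,\dots,P_k$ be the level sets of $x_0\in\M$, in increasing order of value, so that $\cH(x_0)=\sum_i\cH(P_i)$. A small perturbation cannot violate a strict inequality of $x_0$. Hence the cone of feasible directions at $x_0$ and the descent cone are
\begin{equation}\label{cones}
 \cT=\prod_{i=1}^k\M(P_i),\qquad\cD(f,x_0)=\{z\in\cT:z(v_{\max})\leq z(v_{\min})\}.
\end{equation}
Theorem \ref{thm:main} gives $\delta(\cT)\asymp\cH(x_0)$.

\begin{theorem}\label{thm:CS}
Every nonconstant $x_0\in\M$ satisfies $\delta(\cD(f,x_0))\asymp\cH(x_0)$. Consequently there are $c,C>0$, depending only on $d$, such that \eqref{CS} succeeds with probability at least $1-4e^{-m/32}$ if $m\geq C\cH(x_0)$, and with probability at most $4e^{-c\cH(x_0)}$ if $m\leq c\cH(x_0)$.
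\end{theorem}
\begin{proof}
Write $\cD=\cD(f,x_0)$. The upper bound follows from $\cD\subset\cT$. For the lower bound, note that $v_{\min}\in P_1$ and $v_{\max}\in P_k$ with $k\geq2$. Setting $z=0$ at these two points shows that $\cD$ contains
\[
 \M_+(P_1\setminus\{v_{\min}\})\times\prod_{1<i<k}\M(P_i)\times\M_-(P_k\setminus\{v_{\max}\}).
\]
It also contains the constants, so $\delta(\cD)\geq1$. Since $\psi\leq1$, Theorem \ref{thm:main} yields
\[
 \delta(\cD)\gtrsim\sum_{v\in P_1}\psi(a(v))+\sum_{1<i<k}\cH(P_i)+\sum_{v\in P_k}\psi(b(v)).
\]

We show that the first sum is $\gtrsim\cH(P_1)$; the last is symmetric. The set $P_1$ is closed downward in $\Lambda$, so $b(v)=v$ on it. Starting from $v$, for $j=1,\dots,d$ in turn, reflect the current point about the midpoint of its line of $P_1$ in direction $j$ if this moves it forward, and otherwise leave it in place. After move $j$ the $j$-th forward arm is at most $v_j$, and by \eqref{arms} later moves do not lengthen it. The final point $v^*$ thus satisfies $a(v^*)\leq b(v)$. Each move is at most two-to-one, so $\sum_{P_1}\psi(b(v))\leq2^d\sum_{P_1}\psi(a(v))$.

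The probability bounds follow from Theorem \ref{thm:ALMT} with $t=m/2$ and $t=\delta(\cD)/2$, respectively.
\end{proof}

\subsection{Dependence on the location of the change points}

The hook sum of a box can be evaluated in closed form.

\begin{corollary}\label{cor:box}
A box $R$ with sides $n_1\geq\dots\geq n_d$, where $n_j=1$ for $j>d$, satisfies
\[
 \delta(\M(R))\asymp\cH(R)\asymp n_3\cdots n_d\;\ell(n_1/n_3)\,\ell(n_2/n_3)^{5/2}.
\]
In particular, for $n\geq2$ we have $\delta(\M([n]^2))\asymp(\log n)^{7/2}$, and $\delta(\M([n]^d))\asymp n^{d-2}$ for $d\geq3$.
\end{corollary}
\begin{proof}
The vectors $a(v)$ and $b(v)$ each run through $\prod_j[n_j]$. Grouping them dyadically and sorting the coordinates shows that $\cH(R)$ is comparable to the sum of $L_3\cdots L_d\,\ell(L_2/L_3)^{3/2}$ over powers of two $L_1\geq\dots\geq L_d$ with $L_j\leq n_j$. For fixed $L_3$, the sum of $\ell(L_2/L_3)^{3/2}$ over $L_1$ and $L_2$ is of order $\ell(n_1/L_3)\,\ell(n_2/L_3)^{5/2}$. The remaining sums are dominated by their largest terms.
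\end{proof}

Suppose that $x_0$ is constant on each of $k$ boxes that partition $\Lambda$. Arms in a level set are at least as long as arms in these boxes, so $\cH(x_0)$ is at most the sum of their hook sums. Corollary \ref{cor:box} and concavity give
\begin{equation}\label{kboxes}
 \cH(x_0)\lesssim k\,\big(\log(eN/k)\big)^{7/2}\quad(d=2),\qquad\cH(x_0)\lesssim k^{2/d}N^{1-2/d}\quad(d\geq3).
\end{equation}
Both orders are attained by $k$ equal cubes carrying distinct values. Evenly spaced change points are thus the worst case among such signals, up to constants, as they are for $d=1$.

The orientation of a jump has a much larger effect. Let $\Lambda=[n]^d$ with $d,n\geq2$. The indicator of $\{v_1>n/2\}$ has a hook sum of order $(\log n)^{7/2}$ for $d=2$, and $n^{d-2}$ for $d\geq3$. The indicator of $\{v_1+\dots+v_d>dn/2\}$ has a hook sum of order $n^{d-1}$. Indeed, its lower level set has $\asymp n^{d-1}$ maximal points, and $\psi(a(v))=1$ at each of them. No level set contributes more than this order. Along a diagonal of a level set, the $t$-th point from the top has all forward arms at least $t$. So each of the $O(n^{d-1})$ diagonals contributes at most $\sum_t\psi(t,\dots,t)<\infty$, and the same holds for backward arms. A single straight edge in an image can therefore require a polylogarithmic number of measurements or a number proportional to $\sqrt N$, depending on its direction.

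\section{Optimal denoising}

Let $x^*(\lambda)$ solve \eqref{DN}, and let $\hat x=x^*(0)$ be the isotonic regression of $y$. The optimally tuned risk at $x_0$ is
\[
 \eta(x_0)=\inf_{\tau\geq0}\ \sup_{\sigma>0}\ \sigma^{-2}\,\E\|x^*(\tau\sigma)-x_0\|^2 .
\]
Its relation to the SD is known in general \citep{OH16,Bel18}. We include the short argument for our case.

\begin{theorem}\label{thm:DN}
Every $x_0\in\M$ satisfies $\sup_{\sigma>0}\sigma^{-2}\E\|\hat x-x_0\|^2\asymp\cH(x_0)$. If $x_0$ is nonconstant, then also $\eta(x_0)\asymp\cH(x_0)$.
\end{theorem}
\begin{proof}
On $\M$ we have $f(x)=\langle r,x\rangle$ for a fixed vector $r$. So $(x^*(\tau\sigma)-x_0)/\sigma$ is the projection of $g-\tau r$ onto $(\M-x_0)/\sigma$. Its norm is at most $\|g-\tau r\|$, and for small $\sigma$ it equals $\Pi_\cT(g-\tau r)$. The normalized risk therefore tends to $\E\|\Pi_\cT(g-\tau r)\|^2$ as $\sigma\to0$. This limit equals $\delta(\cT)$ for $\tau=0$. By \eqref{sd} and \eqref{cones} it is at least $\delta(\cD(f,x_0))$ for every $\tau\geq0$.

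For any $\sigma$, the error $e=\hat x-x_0\in\cT$ satisfies $\|e\|^2\leq\sigma\langle g,e\rangle\leq\sigma\|\Pi_\cT g\|\,\|e\|$. Hence the first supremum equals $\delta(\cT)$, and $\delta(\cD(f,x_0))\leq\eta(x_0)\leq\delta(\cT)$. Apply Theorems \ref{thm:main} and \ref{thm:CS}.
\end{proof}

We now fix the noise level and consider the worst bounded signal.

\begin{theorem}\label{thm:rates}
Let $d\geq2$, $\Lambda=[n]^d$ with $n\geq2$, and $\sigma=1$. Let $\mathcal B$ be the set of monotone arrays with values in $[0,1]$. Then
\begin{equation}\label{lse}
 \sup_{x_0\in\mathcal B}\frac1N\E\|\hat x-x_0\|^2\asymp
 \begin{cases}N^{-1/2}(\log N)^{3/4},&d=2,\\ N^{-1/d},&d\geq3,\end{cases}
\end{equation}
whereas the infimum over all estimators $\tilde x$ satisfies
\begin{equation}\label{minimax}
 \inf_{\tilde x}\ \sup_{x_0\in\mathcal B}\frac1N\E\|\tilde x-x_0\|^2\asymp N^{-1/d}.
\end{equation}
\end{theorem}
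\begin{proof}
\emph{Step 1: the upper bound in \eqref{lse}.} For $x_0\in\mathcal B$ and $\lambda\geq1$ let
\[
 \Psi(\lambda)=\E\max_{x\in\M}\big(2\langle g,x-x_0\rangle-\lambda\|x-x_0\|^2\big),
\]
and let $\Psi_0(\lambda)$ be the same quantity with the maximum restricted to $\mathcal B$. For $\lambda=1$ the maximum over $\M$ is attained at $\hat x$. Since $\|\hat x-x_0\|^2\leq\langle g,\hat x-x_0\rangle$, we get $\E\|\hat x-x_0\|^2\leq\Psi(1)$.

Write $x\in\M$ as $\bar x+p+q$, where $\bar x\in\mathcal B$ is $x$ clipped to $[0,1]$, $p=(x-1)_+$ and $q=\min(x,0)$. Then $\|x-x_0\|^2\geq\|\bar x-x_0\|^2+\|p\|^2+\|q\|^2$, so
\begin{equation}\label{clip}
 \Psi(\lambda)\leq\Psi_0(\lambda)+2\delta(\M)/\lambda .
\end{equation}
Moreover $\langle g,\bar x\rangle=\int_0^1g(\{\bar x>s\})\,ds\leq X(\Lambda)$, so $\Psi_0(\lambda)\leq2W(\Lambda)$. Proposition \ref{prop:box} and Corollary \ref{cor:box} give the bound.

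\emph{Step 2: the lower bound in \eqref{minimax}.} Some layer $\{v_1+\dots+v_d=s\}$ has at least $n^{d-1}/d$ points. Let $x_0$ be $0$ below this layer, $1$ above it, and independent fair bits on it. Then $x_0\in\mathcal B$, and each bit contributes a positive constant to the Bayes risk. This classical argument proves the lower bound. With Step 1 it settles $d\geq3$, so from now on $d=2$.

\emph{Step 3: the lower bound in \eqref{lse}.} By Step 2 we may assume that $n$ is large. Put $\rho=\ell(n)^{3/4}$, $h=\lceil\sqrt{n\rho}\,\rceil$ and $r=\lceil n/h\rceil$. Cut $\Lambda$ into $r^2$ blocks $B$, indexed by $z\in\{0,\dots,r-1\}^2$. They are $h\times h$, except possibly in the last row and column. Let $x_0=(z_1+z_2)/(2r)$ on block $z$. We claim that
\begin{equation}\label{twoscale}
 \Psi(1)\gtrsim n\rho,\qquad\Psi(\lambda)\lesssim n\rho\,\lambda^{-1/2}\quad(\lambda\geq1).
\end{equation}
Given this, choose a constant $\lambda$ with $\Psi(\lambda)\leq\Psi(1)/2$. Using $\hat x$ as a candidate in $\Psi(\lambda)$ gives $\Psi(\lambda)\geq\Psi(1)-(\lambda-1)\E\|\hat x-x_0\|^2$. Hence $\E\|\hat x-x_0\|^2\gtrsim n\rho$, as required.

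For the first bound in \eqref{twoscale}, raise $x_0$ by $\theta/(2r)$, with $0<\theta\leq1$, on the upper set attaining $X(B)$ in every full block. The result is monotone. We have $h/r\asymp\rho$ and $W([h]^2)\asymp h\rho$. So for a small constant $\theta$,
\[
 \Psi(1)\geq(r-1)^2\Big(\frac\theta rW([h]^2)-\frac{\theta^2h^2}{4r^2}\Big)\gtrsim r^2\rho^2\asymp n\rho .
\]

For the second bound, let $x\in\mathcal B$ and $e=x-x_0$. On each block $e$ is monotone and has the same oscillation $o_B$ as $x$. The oscillations of $x$ along a diagonal of blocks sum to at most $1$, so $\sum_Bo_B\leq2r$. Let $m_B$ be the point of $[\min_Be,\max_Be]$ nearest to $0$. On $B$ write $e=m_B+p+q$, with $p=(e-m_B)_+$ and $q=\min(e-m_B,0)$. Then $|p|,|q|\leq o_B$ and $\sum_Be^2\geq m_B^2|B|+\|p\|^2+\|q\|^2$. The constant $m_B$ contributes at most $g(B)^2/(\lambda|B|)$ to the objective, and this has mean $1/\lambda$.

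To treat $p$, measure forward arms within $B$. For $\alpha\in\{0,1,\dots\}^2$ take the nonempty pieces $E_\alpha$, with shadows $S_\alpha$, given by
\[
 E_\alpha=\{2^{\alpha_j}\leq a_j<2^{\alpha_j+1},\ j=1,2\},\qquad S_\alpha=\{2^{\alpha_j-1}<a_j\leq2^{\alpha_j},\ j=1,2\}.
\]
The shadows are disjoint and $|S_\alpha|\geq2^{\alpha_1+\alpha_2}/4$. By \eqref{layer}, \eqref{shadow} and the inequality $(X-u)_+\leq X^{3/2}u^{-1/2}$,
\[
 2\langle g,p\rangle-\lambda\|p\|^2\leq4\,(o_B/\lambda)^{1/2}\,Y_B,\qquad Y_B=\sum_\alpha X(E_\alpha)^{3/2}|S_\alpha|^{-1/2}.
\]
Lemma \ref{lem:width} and Proposition \ref{prop:box} give $(\E Y_B^2)^{1/2}\lesssim\rho^{3/2}\sum_\alpha2^{(\alpha_1+\alpha_2)/4}\lesssim\rho^{3/2}h^{1/2}$. The term $q$ is symmetric. Summing over blocks by the Cauchy--Schwarz inequality,
\[
 \Psi_0(\lambda)\lesssim r^2/\lambda+\lambda^{-1/2}(2r)^{1/2}(r^2\rho^3h)^{1/2}\lesssim n\rho\,\lambda^{-1/2}.
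\]
Together with \eqref{clip} and Corollary \ref{cor:box}, this proves \eqref{twoscale}.

\emph{Step 4: the upper bound in \eqref{minimax}.} Extend $x_0\in\mathcal B$ monotonically to $\Z^2$ by clamping both coordinates to $[n]$, and let $n\leq2^K<2n$. Call a dyadic square $Q\subset[2^K]^2$ of side $h(Q)$ \emph{heavy} if $h(Q)\osc(Q)>1$, where $\osc(Q)=\max_Qx_0-\min_Qx_0$. We show that there are at most $32n$ heavy squares.

Consider a diagonal $\gamma(t)=(t+c,t)$. Its increments $\mu(\{t\})=x_0(\gamma(t+1))-x_0(\gamma(t))$ define a measure on $\Z$ of mass at most $1$. Call a dyadic interval $I$ heavy if $|I|\mu(I)>1/2$. The minimal heavy intervals are disjoint, and every heavy interval contains one. Summing over their ancestors gives
\[
 \sum_{I\text{ heavy}}\frac1{|I|}\leq\sum_{I\text{ minimal}}\frac2{|I|}\leq4\sum_{I\text{ minimal}}\mu(I)\leq4 .
\]
Suppose that $\gamma$ meets the bottom row of a heavy square $Q$ whose rows are $I=\{t_0,\dots,t_0+h-1\}$. Then $\gamma(t_0-h)\leq v\leq\gamma(t_0+h)$ for all $v\in Q$. Hence $\osc(Q)\leq\mu(I-h)+\mu(I)$, and one of $I-h$ and $I$ is heavy. Since $\gamma$ and $I$ determine $Q$, the sum of $1/h(Q)$ over these squares is at most $8$. The bottom row of $Q$ meets exactly $h(Q)$ diagonals, and fewer than $4n$ diagonals meet $[2^K]^2$. Summing over diagonals proves the count.

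The parent of a heavy square is heavy. Splitting all heavy squares therefore gives a quadtree with at most $32n$ splits and at most $100n$ leaves. On each leaf $x_0$ is within squared distance $h(Q)^2\osc(Q)^2\leq1$ of a constant. So some $\bar x$ that is constant on the leaves satisfies $\|\bar x-x_0\|^2\leq100n$.

There are at most $16^{32n+1}$ quadtrees with at most $32n$ splits. Each defines a subspace of $\R^\Lambda$ of dimension at most $100n$. Let $\tilde x$ be a nearest point to $y$ in the union of these subspaces. Then
\[
 \|\tilde x-x_0\|^2\leq\|\bar x-x_0\|^2+2\langle g,\tilde x-\bar x\rangle\leq100n+2G\big(\|\tilde x-x_0\|+10\sqrt n\big),
\]
where $G$ is the largest norm of the projection of $g$ onto a sum of two of the subspaces. Fact \ref{fact:conc} gives $\E G^2\lesssim n$. Thus $\E\|\tilde x-x_0\|^2\lesssim n$.
\end{proof}

\section{Discussion}

The dependence of the phase transition on the positions of the change points was computed exactly for $d=1$ by \citet{Pne17}. Finer limit theorems for random change points were later obtained by \citet{KM22} and \citet{KS23}. For $d\geq2$, the closest results are those of \citet{CGS18} and \citet{HWCS19}. On a cubic grid they place the SD of the monotone cone between $(\log N)^2$ and $(\log N)^8$ for $d=2$, and between $N^{1-2/d}$ and $N^{1-2/d}(\log N)^8$ for $d\geq3$, up to constants. For other signals they give upper bounds through partitions into boxes. Corollary \ref{cor:box} closes both gaps, and \eqref{kboxes} is the sharp form of the bounds for boxes. We know of no earlier two-sided estimate, up to constants, for general level sets.

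The same two papers bound the left side of \eqref{lse} by $N^{-1/d}(\log N)^4$, building on the entropy estimates of \citet{GW07}, and they prove the lower bound in \eqref{minimax}. \citet{Han21} reduced the logarithmic factors for random designs. The block estimator of \citet{DZ20} attains $N^{-1/d}$ for $d\geq3$ and loses a logarithmic factor for $d=2$. To our knowledge, the new parts of Theorem \ref{thm:rates} are the exact rates in \eqref{lse} and the upper bound in \eqref{minimax} for $d=2$. They show that the logarithm in the earlier analyses of least squares can be removed for $d\geq3$, while in the plane part of it is a true loss of that estimator.

Several ingredients are borrowed. The exponent $3/4$ comes from the matching theorems cited before Lemma \ref{lem:square}. It also appears in the random field Ising model \citep{DW23}, whose estimates \citet{Zha26} applied to total variation denoising of images. Lower bounds from incomparable points are used in \citet{HWCS19}. The pieces in the proof of Theorem \ref{thm:main} are an anisotropic variant of Whitney's decomposition. The comparison of two penalties in Step 3 is in the spirit of \citet{Cha14}, and the estimator in Step 4 is a constrained version of the dyadic CART of \citet{Don97}.

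Unlike the formula for $d=1$, our results hold only up to constant factors. We have not shown that $\delta(\M([n]^2))/(\log n)^{7/2}$ converges. Another open question concerns the total variation restricted to $\M$, which differs from the range when $d\geq2$. Its descent cone lies in $\cT$, so $O(\cH(x_0))$ still bounds its phase transition, but we do not know for which signals it can do substantially better.

\end{document}
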